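# The Critical Dwell Time for Synchronization of Passive Boundary-Actuated Infinite-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical semilinear infinite-dimensional agents with $m<\infty$ boundary inputs and outputs. They are diffusively coupled over an undirected or balanced time-varying graph, which may be disconnected at every instant. The linear part is well posed, is passive up to an input term that limits the gain, and satisfies an observability inequality that is necessary even on a fixed graph. The nonlinearity is cocoercive up to a small Lipschitz perturbation.

We show that there is a critical dwell time $\delta_\star$. If links last longer than $\delta_\star$, every uniformly jointly connected graph synchronizes the network exponentially. If they are shorter, a periodic on–off signal prevents exponential synchronization of the linear agents. For $m=1$ we prove $\delta_\star=2\pi D$, where $D$ is the largest density with which the undamped frequencies of an agent fill an arithmetic progression. In general, $2\pi D/m\le\delta_\star\le2\pi D$. The proof rests on a structure theorem for almost periodic functions with recurrent gaps. For hyperbolic systems, $D$ is computed explicitly.

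## I. Introduction

A basic finding on multi-agent systems is that agreement does not require a connected graph. For integrators, it is enough that the links active in each time window form a connected graph together [2]. Scardovi and Sepulchre [3] carried this principle to linear agents by means of dynamic couplings. For passive agents under static coupling, their Theorem 4 assumes either connectivity at all times or uniform observability of the whole time-varying network. For neutrally stable finite-dimensional agents on undirected graphs, joint connectivity with any positive dwell time suffices [4]. See [5] for recent work on unstable agents.

Ferrante, Casadei and Prieur [1] formulated the synchronization problem for abstract semilinear boundary-actuated agents and gave sufficient conditions on a fixed connected graph. Passing to joint connectivity meets a new obstacle: a wave can reach the boundary exactly when the links are down.

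This obstacle is known from intermittent damping. Periodic on–off feedback can fail for a string [6]. Hante, Sigalotti and Tucsnak [7] derive stability from an observability inequality that must be checked for all signals. Chitour, Mazanti and Sigalotti [8] prove stability under persistent in-domain damping for transport on circles, assuming an irrational length ratio and an $\ell^1$-contractive transmission matrix without zero entries. They also treat arbitrary switching in wave networks [9]. We know of no criterion that decides the question for general agents.

This paper makes two contributions for passive agents with finitely many inputs.

- **i)** Periodic on–off switching of one agent is the worst case. It determines the critical dwell time for every network size and every uniformly jointly connected balanced signal. This is false for infinitely many inputs.
- **ii)** The critical dwell time is given by the spectrum, exactly for one input and within a factor $m$ otherwise. Observation on a single interval takes $2\pi$ times the upper uniform density of the *whole* spectrum, by the Beurling–Kahane theorem [10]. Under repeated short contacts, only the part of the spectrum along *one arithmetic progression* counts.

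No algebraic structure of the spectrum is assumed. Several ingredients are classical: the passage between observability and decay [11], eigenvalue counting in the manner of Landau [12], and the finite-rank Hankel kernels and spectral curves of Kronecker and Burchnall–Chaundy [13]. The role of arithmetic in interpolation on disconnected sets is surveyed in [14]. Progressions in spectra of the kind met in Section IV are studied in [15], [16].

Section II collects preliminaries. Section III contains the main result. Section IV specializes it to the hyperbolic systems of [1], and Section V gives an example. The structure theorem is proved in the Appendix.

## II. Basic Notions and Preliminaries

#### 1) Notation

The imaginary unit is $\mathrm i$, $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$. The letter $c$ denotes positive constants that may change from line to line. The state space $\mathcal X$ is a real Hilbert space, complexified when needed. On $\mathcal X^n$, operators of one agent act componentwise, and $n\times n$ matrices act on the agent index.

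Let $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^\top$ and $\mathcal S=\{\mathbf x: x_1=\dots=x_n\}$. Then $d(\mathbf x,\mathcal S)=|\Pi\mathbf x|$ and
$$\langle\Pi\mathbf x,\Pi\mathbf x'\rangle=\frac1n\sum_{i<j}\langle x_i-x_j,x_i'-x_j'\rangle.\tag{1}$$
A *progression* is a set $\omega+a\mathbb Z$ with $a>0$. The upper density of $\Lambda\subset\mathbb R$ is
$$\bar d(\Lambda)=\limsup_{R\to\infty}\frac{\#(\Lambda\cap[-R,R])}{2R}.$$

#### 2) Graph theory

A *graph signal* consists of bounded measurable weights $a_{ij}(t)\ge0$, $i\ne j$. Its Laplacian $L(t)$ has entries $\ell_{ij}=-a_{ij}$ and $\ell_{ii}=\sum_j a_{ij}$. We fix $\bar\lambda>0$ and impose the following on all signals.

**Assumption 1.** For almost all $t$, $L(t)^\top\mathbf 1=0$ and $|L(t)\xi|^2\le\bar\lambda\,\xi^\top L(t)\xi$ for all $\xi\in\mathbb R^n$. ∘

For undirected graphs, this says that the eigenvalues of $L(t)$ are at most $\bar\lambda$. Every balanced graph satisfies
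$$\xi^\top L\xi=\frac12\sum_{i<j}(a_{ij}+a_{ji})(\xi_i-\xi_j)^2,\tag{2}$$
so by Cauchy–Schwarz one may take for $\bar\lambda$ twice the largest degree.

**Definition 1.** A signal is *$(\delta,T,\underline a)$-connected* if, for every $t\ge0$, the following pairs $\{i,j\}$ form a connected graph: those with $a_{ij}+a_{ji}\ge\underline a$ almost everywhere on some subinterval of $[t,t+T]$ of length $\delta$. ∘

This covers uniformly jointly connected switching among finitely many graphs with dwell time $\delta$.

#### 3) Abstract dynamical systems

We use well-posed linear systems in the sense of [17], with an added distributed source $\phi$. Formally,
$$\dot x=\mathfrak Ax+\mathfrak Bu+\phi,\qquad y=\mathfrak Cx,\qquad u(t),y(t)\in\mathbb R^m,$$
where $\mathfrak A$ generates a semigroup $\mathscr T(t)$ and $\mathfrak B,\mathfrak C$ may be unbounded. The system is linear, causal and time invariant, the state is continuous, and
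$$\sup_{[0,t]}|x|+\|y\|_{L^2(0,t)}\le c_t\big(|x(0)|+\|u\|_{L^2(0,t)}+\|\phi\|_{L^1(0,t)}\big).\tag{3}$$
When $\phi=0$ we write $y=\Psi x(0)+\mathbb Fu$. One has $\Psi\mathscr T(s)x=(\Psi x)(\cdot+s)$, and $(\Psi x)'=\Psi\mathfrak Ax$ for $x\in\operatorname{dom}\mathfrak A$.

#### 4) Almost periodic functions

Almost periodicity is meant in the sense of Bohr [18, Ch. 4]. The spectrum of $v\sim\sum\hat v(\omega)e^{\mathrm i\omega t}$ is $\{\omega:\hat v(\omega)\ne0\}$. The next two results are proved in the Appendix. The first is classical.

**Lemma 1.** *Let $\bar d(\Lambda)<\infty$.*

*(a) Let $G\not\equiv0$ be meromorphic on $\mathbb C$ with only simple poles, all in $\Lambda$. If $|G(z)|\le c|\operatorname{Im}z|^{-p}e^{-\eta|\operatorname{Im}z|}$ off the real axis for some $p\ge0$, then $\eta\le\pi\bar d(\Lambda)$.*

*(b) If a nonzero absolutely convergent series $\sum_{\omega\in\Lambda}c_\omega e^{\mathrm i\omega t}$ vanishes on an interval of length $\delta$, then $\delta\le2\pi\bar d(\Lambda)$.*

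**Theorem 1.** *Let $0<\delta'<\delta_1\le T$. Consider finitely many nonzero almost periodic functions $\mathbb R\to\mathbb C^m$ whose spectra have finite upper density. Suppose that each interval $[lT,(l+1)T]$, $l\in\mathbb N_0$, contains an interval of length $\delta_1$ on which one of them vanishes.*

*Then, for one of these functions $v$, there are $\omega_0\in\mathbb R$, $a>0$ and scalars $\mu_l$ such that the periodic series*
$$w(t)=\sum_{l\in\mathbb Z}\mu_l\,\hat v(\omega_0+la)\,e^{\mathrm ilat}$$
*converges absolutely, is nonzero, and vanishes on $[0,\delta']$.*

## III. Synchronization of Abstract Boundary-Actuated Systems over Switching Graphs

We consider $n\ge2$ agents
$$\dot x_i=\mathfrak Ax_i+\mathfrak Bu_i-f(x_i)+g(x_i),\qquad y_i=\mathfrak Cx_i,\tag{4}$$
with the static coupling
$$u_i=-K\sum_{j=1}^n\ell_{ij}(t)\,y_j.\tag{5}$$

**Assumption 2.** The linear part is well posed, and for some $\beta\ge0$ its trajectories satisfy
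$$|x(t)|^2\le|x(0)|^2+\int_0^t\big(2\langle u,y\rangle+\beta|u|^2+2\langle\phi,x\rangle\big)ds.\tag{6}$$
The map $g:\mathcal X\to\mathcal X$ is Lipschitz with constant $\varepsilon$. The map $f:\mathcal X\to\mathcal X$ is cocoercive: for some $\gamma_0>0$,
$$\langle x-x',f(x)-f(x')\rangle\ge\gamma_0|f(x)-f(x')|^2.\tag{7}$$
The gain satisfies $K=K^\top\succ0$ and $\beta\bar k<2$, where $\bar k=\bar\lambda\|K\|$. ∘

Inequality (7) is an incremental quadratic constraint of the type used in [1]. With $\mathcal K(t)=L(t)\otimes K$, Assumption 1 gives
$$|\mathcal K\mathbf y|^2\le\bar k\,\langle\mathbf y,\mathcal K\mathbf y\rangle.\tag{8}$$

**Proposition 1.** *Under Assumptions 1 and 2, the network (4)–(5) has a unique complete solution from every initial state.*

*Proof.* For a given source, the closed loop on $[0,t]$ reads $(I+\mathbb F\mathcal K)\mathbf y=\mathbf y^0$, where $\mathbf y^0$ is the output with zero input. By (6), $\langle u,\mathbb Fu\rangle_{L^2}\ge-\frac\beta2\|u\|^2$.

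Let $s\in[0,1]$ and $(I+s\mathbb F\mathcal K)\mathbf y=\mathbf y^0$. Pairing with $\mathcal K\mathbf y$ and using (8) gives $(\bar k^{-1}-\beta/2)\|\mathcal K\mathbf y\|\le\|\mathbf y^0\|$. Hence $\|\mathbf y\|\le c\|\mathbf y^0\|$ uniformly in $s$, and $I+\mathbb F\mathcal K$ is invertible by the method of continuity.

By (3), the state is then a Lipschitz function of the source in $L^1$. Since $f$ and $g$ are Lipschitz, the contraction principle applies on intervals of a fixed length. ∎

The set $\mathcal S$ is *globally exponentially stable* if, for some $\kappa,\alpha>0$, all solutions satisfy
$$d(\mathbf x(t),\mathcal S)\le\kappa e^{-\alpha t}d(\mathbf x(0),\mathcal S),\qquad t\ge0.\tag{9}$$

By (6), $\mathscr T$ is a contraction semigroup. The energy lost by an isolated linear agent,
$$\mathfrak d_t(x)=|x|^2-|\mathscr T(t)x|^2,$$
is a nonnegative quadratic form. It is nondecreasing in $t$, and $\mathfrak d_t(\mathscr T(s)x)\le\mathfrak d_{t+s}(x)$.

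**Assumption 3.** For some $T_0>0$ and all $x\in\mathcal X$,
$$|x|^2\le c\Big(\mathfrak d_{T_0}(x)+\int_0^{T_0}|\Psi x|^2dt\Big).\tag{10}$$

Remark 1 shows that linear agents cannot satisfy (9) without this assumption, whatever the graph.

**Definition 2.** The *critical dwell time* $\delta_\star$ is the infimum of the numbers $\delta>0$ with the following property. For every period $\theta\ge\delta$ there are $N$ and $c$ such that
$$|x|^2\le c\Big(\mathfrak d_{N\theta}(x)+\sum_{l=0}^{N-1}\int_{l\theta}^{l\theta+\delta}|\Psi x|^2dt\Big)\qquad\forall x\in\mathcal X.\tag{11}$$

The property persists when $\delta$ increases, and $\delta_\star\le T_0$.

**Definition 3.** Let $\varrho(\omega)=\inf\{|(\mathfrak A-\mathrm i\omega)x|:x\in\operatorname{dom}\mathfrak A,\ |x|=1\}$. The *arithmetic density* of the agent is $D=\sup_{a>0}D_a$, where
$$D_a=\inf_{N\ge1,\ \epsilon>0}\ \sup_{\omega\in\mathbb R}\ \frac{\#\{l\in\{1,\dots,N\}:\varrho(\omega+la)<\epsilon\}}{Na}.\tag{12}$$

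If $\mathfrak A$ is skew-adjoint, $\varrho(\omega)$ is the distance from $\mathrm i\omega$ to its spectrum. In general, $D_a\ge d$ if and only if, for every $N$, there are a set $J\subset\{1,\dots,N\}$ and a real sequence $(\omega_\nu)$ with
$$\#J\ge Nad,\qquad \varrho(\omega_\nu+la)\to0\quad\text{for all }l\in J.\tag{13}$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Let $\delta>\delta_\star$. For all $n\ge2$, $T\ge\delta$ and $\underline a>0$, there are $\kappa,\alpha,\varepsilon_0>0$ such that (9) holds for every $(\delta,T,\underline a)$-connected signal, provided $\varepsilon\le\varepsilon_0$.*

*(b) Let $0<\delta<\delta_\star$, and let $g-f$ be bounded, for instance zero. There is $\theta\ge2\delta$ such that $\mathcal S$ is not globally exponentially stable for any $n\ge2$ and any signal vanishing outside $[0,\delta]+\theta\mathbb N_0$.*

*(c) One has $2\pi D/m\le\delta_\star\le2\pi D$. In particular, $\delta_\star=0$ if and only if $D=0$, and*
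$$\delta_\star=2\pi D\qquad\text{when }m=1.$$

Part (b) includes any connected graph satisfying Assumption 1 that is switched on and off periodically. The proof of the theorem follows two preparatory steps.

### A. Limits of modulated outputs

Fix a real sequence $(\omega_\nu)$. Consider all limits in $L^2_{\rm loc}(\mathbb R_{\ge0};\mathbb C^m)$ of the form
$$v=\lim_\nu e^{-\mathrm i\omega_\nu t}\,\Psi x^\nu,$$
where $(x^\nu)$ is bounded and $\mathfrak d_t(x^\nu)\to0$ for every $t$. Let $\mathcal V=\mathcal V(\omega_\nu)$ be the closure of this set in $L^2_{\rm loc}$. It is a vector space, it is invariant under $v\mapsto v(\cdot+s)$ for $s\ge0$, and $e^{-\mathrm i\omega t}\mathcal V(\omega_\nu)=\mathcal V(\omega_\nu+\omega)$.

Write $\|v\|_S^2=\sup_{t\ge0}\int_t^{t+1}|v|^2$.

**Lemma 2.** *(i) For all $v\in\mathcal V$ and $s\ge0$,*
$$\|v\|_S^2\le c\int_s^{s+T_0}|v|^2.\tag{14}$$
*If (11) holds, then also*
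$$\|v\|_S^2\le c\sum_{l=0}^{N-1}\int_{l\theta}^{l\theta+\delta}|v|^2.\tag{15}$$
*The constants do not depend on $(\omega_\nu)$.*

*(ii) If $\xi e^{\mathrm i\omega t}\in\mathcal V$ with $\xi\ne0$, then $\varrho(\omega_\nu+\omega)\to0$.*

*(iii) A bounded uniformly continuous $v\in\mathcal V$ extends to an almost periodic function on $\mathbb R$. Its spectrum has finite upper density, and every term $\hat v(\omega)e^{\mathrm i\omega t}$ lies in $\mathcal V$.*

*Proof.* (i) By (3) and contractivity, $\|\Psi x\|_S\le c|x|$. Write $|x|^2=\mathfrak d_s(x)+|\mathscr T(s)x|^2$ and apply (10) to $\mathscr T(s)x$. This gives, for every $t$,
$$\int_t^{t+1}|\Psi x|^2\le c\Big(\mathfrak d_{s+T_0}(x)+\int_s^{s+T_0}|\Psi x|^2\Big).$$
Passing to the limit and then to the closure gives (14). The same argument with (11) gives (15).

(ii) We may take $\omega=0$. For $x\in\mathcal X$ put $v=e^{-\mathrm i\omega_\nu t}\Psi x$ and $\bar x=\int_0^1e^{-\mathrm i\omega_\nu s}\mathscr T(s)x\,ds$. Then
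$$(\mathfrak A-\mathrm i\omega_\nu)\bar x=e^{-\mathrm i\omega_\nu}\mathscr T(1)x-x.$$
Apply (3) to $\bar x$ and (10) to the right-hand side:
$$\varrho(\omega_\nu)^2\int_0^1\Big|\int_0^1v(t+s)ds\Big|^2dt\le c\Big(\mathfrak d_{T_0+1}(x)+\int_0^{T_0}|v(t+1)-v(t)|^2dt\Big).$$
Suppose $\varrho(\omega_\nu)\ge\varrho_0>0$ along a subsequence. Then the inequality holds for all $v\in\mathcal V$, with $\varrho_0$ on the left and no loss term on the right. A nonzero constant violates it.

(iii) Every sequence of left shifts of $v$ has a subsequence that converges uniformly on $[0,T_0]$. By (14) this subsequence is Cauchy for $\|\cdot\|_S$, hence uniformly Cauchy on $\mathbb R_{\ge0}$ by equicontinuity. Fréchet's theorem [18, §4.7] states that a function with precompact shifts is a sum $v=v_1+v_0$, with $v_1$ almost periodic and $v_0(t)\to0$.

Along suitable almost periods tending to infinity, the shifts of $v$ converge to $v_1$. So $v_1$ and $v_0$ lie in $\mathcal V$, and (14) with $s\to\infty$ gives $v_0=0$. Moreover,
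$$\hat v(\omega)e^{\mathrm i\omega t}=\lim_{R\to\infty}\frac1R\int_0^Re^{-\mathrm i\omega s}v(t+s)\,ds\in\mathcal V.$$

Let $W$ be spanned by $p$ nonzero terms whose frequencies lie in one interval of length one. Each $w\in W$ is reproduced by convolution with a modulation of a fixed Schwartz function. Extending (14) to negative times by almost periodicity, we get
$$\sup|w|^2\le c\|w\|_S^2\le c_1\int_0^{T_0}|w|^2,$$
with $c_1$ independent of the interval. An orthonormal basis $(w_j)$ of $W\subset L^2(0,T_0)$ therefore satisfies $\sum_j|w_j(t)|^2\le mc_1$. Integration gives $p\le mc_1T_0$. ∎

The next lemma produces nonzero elements of $\mathcal V$.

**Lemma 3.** *For each $b>0$ there is $c_b$ with the following property. Let $q$ be a bounded nonnegative Hermitian form on $\mathcal X^n$ and let $\epsilon>0$. Suppose that $|\mathbf x|=1$, $\sum_ix_i=0$, $|\mathscr T(b)\mathbf x|^2\ge\frac12$, and $q(\mathscr T(s)\mathbf x)\le\epsilon$ for $s\in[0,b]$. Then there are $\omega\in\mathbb R$ and a unit vector $\tilde{\mathbf x}\in(\operatorname{dom}\mathfrak A)^n$ such that*
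$$\textstyle\sum_i\tilde x_i=0,\qquad|(\mathfrak A-\mathrm i\omega)\tilde{\mathbf x}|^2\le c_b,\qquad q(\tilde{\mathbf x})\le c_b\epsilon.$$

*Proof.* Take a real $\varphi\in C_c^\infty(0,b)$ with $2\pi\int\varphi^2=1$, and set
$$\mathbf x_\omega=\int\varphi(s)e^{-\mathrm i\omega s}\mathscr T(s)\mathbf x\,ds.$$
The vector $(\mathfrak A-\mathrm i\omega)\mathbf x_\omega$ is the same integral with $-\varphi'$ in place of $\varphi$. Plancherel's theorem gives
$$\int|\mathbf x_\omega|^2d\omega\ge\tfrac12,\qquad\int\Big(|(\mathfrak A-\mathrm i\omega)\mathbf x_\omega|^2+\frac{q(\mathbf x_\omega)}\epsilon\Big)d\omega\le2\pi\|\varphi'\|^2+1.$$
Let $c_b=4\pi\|\varphi'\|^2+3$. For some $\omega$, the second integrand is strictly less than $c_b|\mathbf x_\omega|^2$. Normalize this $\mathbf x_\omega$. ∎

### B. Observability of the network

A *schedule* assigns to each $l\in\mathbb N_0$ a connected graph $\mathcal G_l$ on $\{1,\dots,n\}$, and to each edge $\{i,j\}$ of $\mathcal G_l$ an interval $I_{lij}\subset[lT,(l+1)T]$ of length $\delta$. Consider the inequality
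$$|\mathbf x|^2\le c\Big(\mathfrak d_{NT}(\mathbf x)+\sum_{l<N}\ \sum_{\{i,j\}\in\mathcal G_l}\int_{I_{lij}}|\Psi(x_i-x_j)|^2\Big)\quad\text{whenever }\sum_ix_i=0.\tag{16}$$

**Proposition 2.** *Fix $n$, $T$ and $0<\delta'<\delta\le T$. Suppose that no pair $(N,c)$ makes (16) hold for all schedules. Then some space $\mathcal V$ contains a nonzero periodic function $w$ that vanishes on $[0,\delta']$. The Fourier series of $w$ converges absolutely, and its terms lie in $\mathcal V$.*

*Proof.* For each $\nu\ge2$, choose a schedule and a unit vector $\mathbf x^\nu$ with zero sum for which the bracket in (16), with $N=\nu$, is at most $1/\nu$.

Fix $\delta_1\in(\delta',\delta)$ and put $b=\delta-\delta_1$. Let $q_\nu$ be that bracket with $\nu T$ replaced by $\nu T-b$ and each interval replaced by its initial part of length $\delta_1$. Then $q_\nu(\mathscr T(s)\mathbf x^\nu)\le1/\nu$ for $s\in[0,b]$. Lemma 3 provides $\omega_\nu$ and $\tilde{\mathbf x}^\nu$.

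The function $\mathbf v^\nu=e^{-\mathrm i\omega_\nu t}\Psi\tilde{\mathbf x}^\nu$ has derivative $e^{-\mathrm i\omega_\nu t}\Psi(\mathfrak A-\mathrm i\omega_\nu)\tilde{\mathbf x}^\nu$. It is therefore bounded in $H^1(t,t+1)$, uniformly in $t$ and $\nu$. Along a subsequence, it converges locally uniformly to a bounded uniformly continuous $\mathbf v=(v_1,\dots,v_n)$. Each $v_i$ lies in $\mathcal V(\omega_\nu)$, $\sum_iv_i=0$, and $\mathbf v\ne0$ by (10). So the $v_i$ are not all equal.

Fix $l$. Along a further subsequence, $\mathcal G_l$ is constant and its intervals converge. Since $q_\nu(\tilde{\mathbf x}^\nu)\to0$, for every edge of $\mathcal G_l$ the difference $v_i-v_j$ vanishes on an interval of length $\delta_1$ in $[lT,(l+1)T]$. By connectivity, at least one of these differences is not identically zero.

By Lemma 2(iii), Theorem 1 applies to the nonzero differences $v_i-v_j$. The function $w$ that it provides lies in $\mathcal V(\omega_\nu+\omega_0)$, as do its terms. ∎

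### C. Proof of Theorem 2

**Step 1: part (a).** Take $\delta'\in(\delta_\star,\delta)$. Suppose that no pair $(N,c)$ works in (16), and let $w$ be given by Proposition 2. Apply (15) with $\delta'$ in place of $\delta$, and with $\theta\ge\delta'$ a multiple of the period of $w$. This gives $w=0$, a contradiction. So (16) holds for some $N$ and all schedules.

Put $T_1=NT$, $\mathbf e=\Pi\mathbf x$, $\boldsymbol\eta=\Pi\mathbf y$ and $E_0=|\mathbf e(0)|^2$. Since $\Pi L=L\Pi=L$, the error $\mathbf e$ is a trajectory of $n$ copies of the linear part. Its output is $\boldsymbol\eta$, its input is $-\mathcal K\boldsymbol\eta$, and its source is $\boldsymbol\psi-\boldsymbol\phi$, where $\boldsymbol\phi=\Pi(f(x_i))_i$ and $\boldsymbol\psi=\Pi(g(x_i))_i$. By (1) and (7),
$$\langle\mathbf e,\boldsymbol\phi\rangle\ge\gamma_0|\boldsymbol\phi|^2,\qquad|\boldsymbol\psi|\le\varepsilon|\mathbf e|.$$
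Thus (6), (8) and Gronwall's lemma yield
$$|\mathbf e(t)|^2+\int_0^t\big((2-\beta\bar k)\langle\boldsymbol\eta,\mathcal K\boldsymbol\eta\rangle+2\gamma_0|\boldsymbol\phi|^2\big)ds\le e^{2\varepsilon t}E_0.\tag{17}$$

Let $\varepsilon\le1$ and $\Delta=e^{2\varepsilon T_1}E_0-|\mathbf e(T_1)|^2$, so that $0\le\Delta\le cE_0$. By (3), (8) and (17), the trajectory is close to the free one:
$$|\mathbf e(T_1)-\mathscr T(T_1)\mathbf e(0)|+\|\boldsymbol\eta-\Psi\mathbf e(0)\|_{L^2(0,T_1)}\le c\big(\sqrt\Delta+\varepsilon\sqrt{E_0}\big).$$
The signal defines a schedule. By (2) and (17), the integrals of $|\eta_i-\eta_j|^2$ over its intervals in $[0,T_1]$ sum to at most $c\Delta$. Inserting these bounds in (16) gives
$$E_0\le c\big(\sqrt{E_0\Delta}+\varepsilon E_0\big).$$
For small $\varepsilon$, it follows that $\Delta\ge c_2E_0$ with $c_2\in(0,1)$ independent of $\varepsilon$ and of the signal. After decreasing $\varepsilon_0$, we get $|\mathbf e(T_1)|^2\le(1-c_2/2)E_0$. The class of signals is shift invariant, so iteration and (17) give (9).

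**Step 2: part (b).** For some $\theta\ge\delta$, inequality (11) fails for all $N$ and $c$. It then fails for $2\theta$ as well, so we may assume $\theta\ge2\delta$.

First let $g-f=0$, and fix $N$. Choose a unit $x$ that makes the bracket in (11) arbitrarily small. Start the network at $\xi\otimes x$, where $\xi\perp\mathbf 1$ and $|\xi|=1$. The input solves
$$(I+\mathcal K\mathbb F)\mathbf u=-\mathcal K\Psi(\xi\otimes x).$$
The operator on the left is invertible because $I+\mathbb F\mathcal K$ is. The right side is arbitrarily small in $L^2(0,N\theta)$. Hence $d(\mathbf x(N\theta),\mathcal S)$ can be made arbitrarily close to $1$. Since $N$ is arbitrary, (9) fails.

Now let $g-f$ be bounded. On a bounded time interval, the solution from $R\mathbf x(0)$ stays within a distance independent of $R$ from the linear solution. Dividing by $R\to\infty$ would transfer (9) to the linear network, which is impossible.

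**Step 3: $\delta_\star\le2\pi D$.** Let $0<\delta'<\delta<\delta_\star$. The failure of (11) for some $\theta$ is a failure of (16) for $n=2$ and $T=\theta$. Let $w$ be given by Proposition 2, and write its spectrum as $aJ_0$ with $J_0\subset\mathbb Z$.

By Lemma 1(b), $\bar d(aJ_0)\ge\delta'/2\pi$. So for each $N$, some block of $N$ consecutive integers contains at least $Na\delta'/2\pi$ elements of $J_0$. Lemma 2(ii) and (13) give $D_a\ge\delta'/2\pi$. Let $\delta'\to\delta_\star$.

**Step 4: $2\pi D\le m\delta_\star$.** Let $\delta>\delta_\star$, $a>0$ and $\theta=2\pi/a$. If $\theta\le\delta$, then $2\pi D_a\le\theta\le\delta$. Assume $\theta>\delta$.

For a given $N$, take $J$ and $(\omega_\nu)$ as in (13) with $d=D_a$. For $l\in J$, choose unit vectors $x_l^\nu$ with $(\mathfrak A-\mathrm i(\omega_\nu+la))x_l^\nu\to0$. Then $\mathfrak d_t(x_l^\nu)\to0$, and the derivative of $e^{-\mathrm i(\omega_\nu+la)t}\Psi x_l^\nu$ tends to zero in $L^2_{\rm loc}$. Along a subsequence, these functions converge to constants $\xi_l$, which are nonzero by (10).

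Hence $\mathcal V$ contains the $\#J$-dimensional space of $\theta$-periodic functions spanned by the $\xi_le^{\mathrm ilat}$. On this space, (15) gives
$$\int_0^\delta|w|^2\ge c_3\int_0^\theta|w|^2,$$
with $c_3\in(0,1)$ independent of $N$. By the min–max principle, the $N\times N$ Toeplitz matrix with entries $\theta^{-1}\int_0^\delta e^{\mathrm i(l'-l)at}dt$ has at least $\#J/m$ eigenvalues that are at least $c_3$.

Szegő's theorem [19] states that the eigenvalues of such matrices are asymptotically distributed like the values of the symbol, here the indicator of $[0,\delta]$ in $[0,\theta]$. The number of eigenvalues at least $c_3$ is thus $N\delta/\theta+o(N)$. So $aD_a\le m\delta/\theta$, that is, $2\pi D_a\le m\delta$. ∎

**Remark 1.** If Assumption 3 fails, then for each $t$ some unit vectors make $\mathfrak d_t(x)+\int_0^t|\Psi x|^2$ arbitrarily small. Step 2 then shows that the linear network violates (9) for every signal.

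**Remark 2.** Theorem 2(a) is false with infinitely many inputs. Consider
$$\partial_tx+\gamma\cdot\nabla x=\mathbf 1_Ou,\qquad y=\mathbf 1_Ox\qquad\text{on }\mathbb T^2,$$
where $\gamma_1/\gamma_2$ is irrational and $O$ is the complement of a small closed disc. For every $\theta>0$, the closure of each orbit of the translation by $\theta\gamma$ contains a noncontractible circle, so the orbit meets $O$. Compactness gives (11) for every $\delta$, and hence $\delta_\star=0$. Yet a small bump stays inside the disc during a relatively dense family of intervals of fixed length. Links that are active only on those intervals never detect it.

**Remark 3.** The proofs of (16) and of part (c) involve only $\mathscr T$ and $\Psi$. They therefore give an Ingham-type theorem for any uniformly separated real sequence $(\omega_k)$, for which admissibility and (10) are Ingham's inequalities [10]. If $\delta>2\pi D$ and $T\ge\delta$, there are $N$ and $c$ such that
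$$\sum_k|x_k|^2\le c\sum_{l<N}\int_{I_l}\Big|\sum_kx_ke^{\mathrm i\omega_kt}\Big|^2dt$$
for all intervals $I_l\subset[lT,(l+1)T]$ of length $\delta$. If $\delta<2\pi D$, this fails for some $T$.

## IV. Application to Hyperbolic Systems with Cone-Bounded Nonlinearities

We now take the agents of [1, Sec. IV]:
$$\partial_tx_i+S\partial_\chi x_i+Eh(Qx_i)=0,\qquad x_i(t,0)=Hx_i(t,1)+Bu_i(t).\tag{18}$$
Here $\chi\in(0,1)$, $x_i(t,\chi)\in\mathbb R^{n_p}$, $B\in\mathbb R^{n_p\times m}$ and $S=\operatorname{diag}(1/\tau_k)$, where the $\tau_k>0$ are the transit times. Increments of $h$ satisfy $2\Delta q^\top G_{12}\Delta h+\Delta h^\top G_{22}\Delta h\ge0$, with $G_{22}\prec0$.

Let $Z(\omega)=\operatorname{diag}(e^{-\mathrm i\omega\tau_k})$, and let $\mathbb H$ be the closure of $Z(\mathbb R)$. The undamped eigenfrequencies of the linear agent form the set
$$\Lambda=\{\omega\in\mathbb R:\det(I-Z(\omega)H)=0\}.$$

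### A. Conditions for synchronization

**Proposition 3.** *Suppose that a positive diagonal matrix $R$ and a scalar $\sigma>0$ satisfy*
$$H^\top RH\preceq R,\qquad S^{-1}RE=\sigma Q^\top G_{12},\tag{19}$$
*the second condition being omitted if $E=0$. Suppose also that*
$$\operatorname{rank}\begin{bmatrix}I-ZH&ZB\end{bmatrix}=n_p\qquad\forall Z\in\mathbb H.\tag{20}$$
*Let $y_i=B^\top RHx_i(t,1)$, and take $K=K^\top\succ0$ with $\bar\lambda\|K\|\,\|B^\top RB\|<2$. Then Assumptions 2 and 3 hold, and*
$$D=\sup_{\omega\in\mathbb R,\ a>0}\bar d\big(\Lambda\cap(\omega+a\mathbb Z)\big).$$
*Moreover, $\delta_\star=0$ if and only if $\Lambda$ contains no progression.*

*Proof.* After the change of variables $x\mapsto R^{1/2}x$, we may take $R=I$.

*Step 1: Assumption 2.* Use the norm $|x|^2=\int_0^1x^\top S^{-1}x\,d\chi$. Well-posedness follows by integration along characteristics. The boundary term of the energy balance is
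$$|Hx(1)+Bu|^2-|x(1)|^2\le2\langle u,y\rangle+\|B\|^2|u|^2,$$
which gives (6). By (19) and the cone bound, $\Delta x^\top S^{-1}E\Delta h\ge-\frac\sigma2\Delta h^\top G_{22}\Delta h$, which gives (7).

*Step 2: Assumption 3.* Integrating $(\mathfrak A-\mathrm i\omega)x=\phi$ in $\chi$ gives, uniformly in $\omega$,
$$|(I-Z(\omega)H)x(1)|\le c|\phi|,\qquad|x|\le c(|x(1)|+|\phi|).\tag{21}$$
The difference of two linear agents joined by a constant link, with a small scalar gain, has boundary matrix $H_0=(I-k_0BB^\top)H$ with $k_0>0$ and $k_0\|B\|^2<2$.

Suppose $ZH_0\xi=\xi$ for some $Z\in\mathbb H$. Equality of norms forces $H^\top H\xi=\xi$ and $B^\top H\xi=0$. Then $Z^*\xi=H\xi$, so $\xi^*(I-ZH)=0$ and $\xi^*ZB=0$. By (20), $\xi=0$.

By compactness of $\mathbb H$, the estimates (21) for $H_0$ bound the compact resolvent of this contraction semigroup uniformly on the imaginary axis. The Gearhart–Prüss theorem [18] then gives exponential stability. Remark 1 yields Assumption 3.

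*Step 3: the value of $D$.* The inequality "$\ge$" holds because $\varrho=0$ on $\Lambda$. For the converse, put $P(Z)=\det(I-ZH)$. By (21), $\varrho(\omega_\nu)\to0$ implies $P(Z(\omega_\nu))\to0$.

Fix $a$, and let $\mathbb K$ be the closure of $Z(a\mathbb Z)$. By (13), for each $N$ there is $Z_N\in\mathbb H$ such that $P(Z_NZ(la))=0$ for at least $NaD_a$ values $l\in\{1,\dots,N\}$. Let $Z_\infty$ be a limit point of $(Z_N)$. The points $Z(la)$ are equidistributed in $\mathbb K$, so the closed set $\{P=0\}$ has Haar measure at least $aD_a$ in $Z_\infty\mathbb K$.

Since $\mathbb H=Z([0,a])\mathbb K$, this coset equals $Z(\omega)\mathbb K$ for some $\omega$. It has finitely many components, each corresponding to a residue class of $l$. On each component, the analytic function $P$ vanishes either identically or on a null set. Thus $\Lambda\cap(\omega+a\mathbb Z)$ contains a finite union of progressions of density at least $D_a$.

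This proves the formula, and shows that $D>0$ exactly when $\Lambda$ contains a progression. Theorem 2(c) concludes the proof. ∎

Conditions (19) are the matrix inequalities of [1] in nonstrict form, with zero decay parameter and at the Laplacian eigenvalue $0$.

### B. An explicit formula for independent transit times

Call a set $J=\{k_1,\dots,k_q\}$ of distinct indices a *lossless cycle* if, in some order,
$$|H_{k_1k_2}H_{k_2k_3}\cdots H_{k_qk_1}|=1.$$
Write $\tau_J=\sum_{k\in J}\tau_k$.

**Corollary 1.** *In Proposition 3, let the $\tau_k$ be rationally independent. Then $2\pi D$ is the largest travel time $\tau_J$ of a lossless cycle, and $D=0$ if there is no such cycle.*

*Proof.* Take $R=I$, which does not change products along cycles. With $H_J$ denoting principal submatrices,
$$\det(I-Z(\omega)H)=\sum_J(-1)^{\#J}\det H_J\;e^{-\mathrm i\omega\tau_J}.$$
Suppose this vanishes on a progression of step $a$. By independence of characters, the terms whose $\tau_J$ lie in one class modulo $2\pi/a$ sum to zero there. So the class of the empty set contains some $J\ne\emptyset$.

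By rational independence, two sets share a class only if their indicator vectors differ by a multiple of the indicator of $J$. The class of the empty set is therefore $\{\emptyset,J\}$, and every nonempty $I\subsetneq J$ is alone in its class. Hence $\det H_I=0$ for these $I$, and on the progression
$$(-1)^{\#J}\det H_J\;e^{-\mathrm i\omega\tau_J}=-1.\tag{22}$$
A shortest cycle of nonzero entries of $H_J$ has no chord, so its principal minor equals its product up to sign. That cycle must then cover $J$, and it is lossless by (22).

Progressions with commensurate steps give the same $J$, and the solutions of (22) have density $\tau_J/2\pi$. Step 3 above now gives the upper bound on $D$.

Conversely, $H$ is a contraction. The entries along a lossless cycle are thus $\pm1$, and the other entries in their rows and columns vanish. The determinant then has a factor $1\pm e^{-\mathrm i\omega\tau_J}$, so $2\pi D\ge\tau_J$. ∎

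## V. Example

Take $B=(2,0)^\top$, $Q=(1,0)$, $h=\tanh$, $E=(e_0,0)^\top$ and
$$H=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{bmatrix},\qquad0<\vartheta\le\frac\pi2.$$
The linear part of the example in [1] is the case $S=\operatorname{diag}(2,\sqrt2)$, $\vartheta=\pi/2$. The gain found there corresponds to $K=0.1545$, which Proposition 3 allows for $\bar\lambda\le3.2$.

With $R=I$, condition (19) holds for $e_0\ge0$, and (20) holds because $\sin\vartheta\ne0$. A sufficiently small negative $e_0$ is covered by the term $g$. Since $\tanh$ is bounded, Theorem 2(b) applies for every $e_0$. As $m=1$, the critical dwell time is known exactly.

| Speeds | Angle | $\delta_\star$ |
|---|---|---|
| $2,\ \sqrt2$ | $\vartheta=\pi/2$ | $(1+\sqrt2)/2$ |
| $2,\ \sqrt2$ | $\vartheta<\pi/2$ | $0$ |
| $2,\ 2$ | $\vartheta/\pi$ rational | $1$ |
| $2,\ 2$ | $\vartheta/\pi$ irrational | $1/2$ |

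The first two rows follow from Corollary 1. In the last two, $\Lambda=\pm2\vartheta+4\pi\mathbb Z$. This set lies in one progression when $\vartheta/\pi$ is rational. Otherwise, a progression that meets one of its two halves twice misses the other half.

## VI. Conclusion

For passive boundary-actuated agents with finitely many inputs, under Assumptions 1–3, synchronization over jointly connected balanced graphs is governed by one critical dwell time. Periodic switching of a single agent determines it. It equals $2\pi D$ for one input and lies between $2\pi D/m$ and $2\pi D$ for $m$ inputs.

The decay constants come from a compactness argument, so they are not explicit and may depend on the number of agents. The borderline case $\delta=\delta_\star$, an exact spectral formula for several inputs, and unbalanced graphs are not settled here.

## Appendix

Besides Jensen's formula, we use three published results.

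- **Minimum modulus** [20, Ch. VIII]. If $G\not\equiv0$ is entire of order at most one and $\eta>0$, then $|G|\ge\exp(-R^{1+\eta})$ on circles $|z|=R$ with $R$ arbitrarily large.
- **Real part theorem** (Borel–Carathéodory, [20, Ch. V]). An entire function whose real part is at most $cR^q$ on arbitrarily large circles $|z|=R$ is a polynomial of degree at most $q$.
- **Bombieri–Pila** [21]. An absolutely irreducible plane algebraic curve of degree at least two has $O(R^{1/2+\eta})$ integer points in $[-R,R]^2$, for every $\eta>0$.

*Proof of Lemma 1.* (a) For $R\ge1$, the mean of $\log|G|$ on $|z|=R$ is at most $-2\eta R/\pi+O(1)$. By Jensen's formula, it is at least
$$-\int_1^R\frac{\#(\Lambda\cap[-s,s])}{s}\,ds-O(1)\ \ge\ -2\bar d(\Lambda)R-o(R).$$
Comparing the two bounds gives $\eta\le\pi\bar d(\Lambda)$.

(b) Pass to a nonzero scalar component $v$ of the series, and translate the interval to $[-\delta/2,\delta/2]$. For $\pm\operatorname{Im}z>0$,
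$$\sum_\omega\frac{c_\omega}{z-\omega}=\mp\mathrm i\int_0^\infty e^{\pm\mathrm izt}\,v(\mp t)\,dt.\tag{23}$$
So (a) applies with $\eta=\delta/2$. ∎

The next lemma is the core of the paper.

**Lemma 4.** *Let $\gamma\in\mathbb R^r$ have rationally independent entries. Let $F(\xi)=\sum_{k\in\Sigma}c_ke^{\mathrm ik\cdot\xi}$ be a smooth scalar function on $\mathbb T^r$, with $\Sigma\subset\mathbb Z^r$ and all $c_k\ne0$. Suppose that $F$ vanishes near $0$ and that $\Lambda=\{k\cdot\gamma:k\in\Sigma\}$ has finite upper density. Then $\Sigma$ is contained in finitely many lines.*

*Proof.* Assume $\Sigma\ne\emptyset$. The numbers $\lambda_k=k\cdot\gamma$ are distinct. Define
$$G(s,z)=\sum_{k\in\Sigma}\frac{c_ke^{\mathrm isk_1}}{z-\lambda_k},$$
which is smooth in $s\in\mathbb R$ and meromorphic in $z$. Choose $\epsilon>0$ such that $F(se_1+t\gamma)=0$ for $|s|<2\epsilon$ and $|t|\le\epsilon$, where $e_1$ is the first basis vector. By (23),
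$$|G(s,z)|\le c\,|\operatorname{Im}z|^{-1}e^{-\epsilon|\operatorname{Im}z|}\qquad(|s|<2\epsilon).\tag{24}$$

*Step 1: the kernel $G(s+t,z)$ has finite rank.* For $s_j,t_l\in(-\epsilon,\epsilon)$, consider the $p\times p$ matrix $[G(s_j+t_l,z)]_{j,l}$. Its residue at $\lambda_k$ is $c_k[e^{\mathrm is_jk_1}e^{\mathrm it_lk_1}]_{j,l}$, which has rank one. Its determinant therefore has only *simple* poles, whatever $p$ is.

By (24), the determinant is bounded by $c|\operatorname{Im}z|^{-p}e^{-p\epsilon|\operatorname{Im}z|}$. By Lemma 1(a), it vanishes identically once $p\epsilon>\pi\bar d(\Lambda)$.

Choose $p\ge1$ maximal such that some determinant of this form is not identically zero, and fix the corresponding $s_j,t_l$. Put
$$M(s,z)=[G(s+s_j+t_l,z)]_{j,l}.$$
For $z$ outside a discrete set $\mathcal Z\supset\Lambda$, the matrix $M(0,z)$ is invertible, while all minors of the kernel of size $p+1$ vanish. Taking Schur complements gives, for some $s_0>0$ and all $|s|,|t|\le s_0$,
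$$M(s+t,z)=M(s,z)M(0,z)^{-1}M(t,z).$$
Differentiate in $s$ at $0$ and solve the resulting differential equation in $t$:
$$M(t,z)=e^{\mathrm itA(z)}M(0,z),\qquad A(z)=-\mathrm i\,\partial_sM(0,z)\,M(0,z)^{-1}.\tag{25}$$
The matrix $A$ is meromorphic.

*Step 2: the characteristic polynomial of $A(z)$ is polynomial in $z$.* Let $\Theta$ be the canonical product with simple zeros at $\Lambda$. It has order at most one. By the maximum principle, $|\Theta(z)/(z-\lambda_k)|$ is at most the maximum of $|\Theta|$ on the disc of radius $|z|+2$. So $\widetilde M=\Theta M$ has entire entries of order at most one in $z$, and
$$e^{\pm\mathrm is_0A(z)}=\frac{\widetilde M(\pm s_0,z)\operatorname{adj}\widetilde M(0,z)}{\det\widetilde M(0,z)}.$$

Fix $0<\eta<1/(2p)$, and let $\zeta_1,\dots,\zeta_p$ be the eigenvalues of $A(z)$. The last formula bounds $|e^{\pm\mathrm is_0\zeta_j}|$. Together with the minimum modulus theorem, it gives:

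- $|\operatorname{Im}\zeta_j|\le c\log(1/|z-z_0|)$ near each $z_0\in\mathcal Z$;
- $|\operatorname{Im}\zeta_j|\le cR^{1+\eta}$ on arbitrarily large circles $|z|=R$.

We now use the identity
$$0\le\sum_j|\zeta_j|^2=\operatorname{Re}\operatorname{tr}A(z)^2+2\sum_j(\operatorname{Im}\zeta_j)^2.\tag{26}$$
Near $z_0$, it gives $\operatorname{Re}\operatorname{tr}A^2\ge-c\log^2|z-z_0|$, which excludes a pole. So $\operatorname{tr}A^2$ is entire. On the large circles, $-\operatorname{Re}\operatorname{tr}A^2\le cR^{2+2\eta}$. By the real part theorem, $\operatorname{tr}A^2$ is a polynomial of degree at most two.

Returning to (26), both bounds above hold for $|\zeta_j|$ itself. Hence the coefficient of $\zeta^{p-j}$ in
$$P_1(\zeta,z)=\det(\zeta I-A(z))$$
is entire, and is $O(R^{j(1+\eta)})$ on the large circles. It is therefore a polynomial in $z$ of degree at most $j$.

*Step 3: $\Sigma$ lies on an algebraic curve.* By (25) and the Cayley–Hamilton theorem, $P_1(-\mathrm i\partial_s,z)M(s,z)=0$ at $s=0$. The $(1,1)$ entry reads
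$$\sum_{k\in\Sigma}\frac{c_ke^{\mathrm i(s_1+t_1)k_1}P_1(k_1,z)}{z-\lambda_k}=0.$$
Taking residues gives $P_1(k_1,\lambda_k)=0$ for all $k\in\Sigma$.

The same argument applies to each coordinate. It gives polynomials $P_j$, monic in the first variable, with $P_j(k_j,k\cdot\gamma)=0$ on $\Sigma$. The degree bounds on their coefficients imply
$$|k|\le c(1+|\lambda_k|),\qquad k\in\Sigma.\tag{27}$$
These equations define an algebraic subset of $\mathbb C^r$ on which $k\mapsto k\cdot\gamma$ has finite fibres. So the Zariski closure of $\Sigma$ is a finite union of points and irreducible curves.

*Step 4: every curve is a line.* Suppose a component $\mathcal C$ is a curve but not a line. Some $k^0\in\Sigma\cap\mathcal C$ lies on no other component. Choose a polynomial $P$ that vanishes on the other components but not at $k^0$. Then $F_1=P(-\mathrm i\nabla)F$ is nonzero, vanishes near $0$, and has its spectrum in $\Sigma\cap\mathcal C$.

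Some coordinate is nonconstant on $\mathcal C$, and some other coordinate is not an affine function of it there. Projection onto these two coordinates maps $\mathcal C$, with fibres of bounded size, into an irreducible plane curve of degree at least two. This curve is defined over $\mathbb Q$, since it has infinitely many integer points.

By the Bombieri–Pila bound and (27), the set $\{\lambda_k:k\in\Sigma\cap\mathcal C\}$ has upper density zero. But $t\mapsto F_1(t\gamma)$ is nonzero and vanishes on an interval. This contradicts Lemma 1(b). ∎

*Proof of Theorem 1.* Extend the given functions $v^1,\dots,v^q$ continuously to the Bohr compactification $b\mathbb R$, and define the closed sets
$$Y_j=\{\xi\in b\mathbb R: v^j(\xi+s)=0\text{ for all }s\in[0,\delta']\}.$$
Take a finite grid in $[0,2T]$ of mesh less than $\delta_1-\delta'$. By hypothesis, every $t\ge0$ lies in $Y_j-s$ for some $j$ and some grid point $s$. The half-line is dense in $b\mathbb R$, so these finitely many closed sets cover $b\mathbb R$. Hence some $Y_j$ has nonempty interior. Write $v=v^j$.

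This interior contains a basic open set defined by finitely many characters. Choose a nontrivial finitely generated subgroup of $\mathbb R$ that contains their frequencies and a point of the spectrum of $v$. Let $\gamma_1,\dots,\gamma_r$ be a basis of it. The map $t\mapsto t\gamma$ extends to a continuous surjective homomorphism $\varpi:b\mathbb R\to\mathbb T^r$, and $Y_j\supset\varpi^{-1}(U)$ for a nonempty open set $U$.

Averaging $v$ over $\ker\varpi$ gives a continuous function $F:\mathbb T^r\to\mathbb C^m$ with Fourier coefficients $\hat v(k\cdot\gamma)$. It is nonzero and vanishes on $U+[0,\delta']\gamma$. After a translation and a convolution with a smooth bump of small support, $F$ is smooth and nonzero, and vanishes near the segment $[0,\delta']\gamma$. Its coefficients remain scalar multiples of $\hat v(k\cdot\gamma)$.

By Lemma 4, applied to each component, the spectrum $\Sigma$ of $F$ is covered by finitely many lines. In a minimal cover, some $k^0\in\Sigma$ lies on exactly one line. Let $P$ be a product of affine functions that vanishes on the other lines but not at $k^0$.

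Then $F_1=P(-\mathrm i\nabla)F$ is smooth and nonzero, and vanishes on $[0,\delta']\gamma$. Its spectrum lies in $k^0+\mathbb Zk^1$ for some $k^1\in\mathbb Z^r$ with $a=k^1\cdot\gamma>0$. With $\omega_0=k^0\cdot\gamma$, the function
$$w(t)=e^{-\mathrm i\omega_0t}F_1(t\gamma)$$
has all the required properties. ∎
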